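\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\Kc}{\mathcal K_c(\R^p)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\med}{med}

\title{Statistical depth and support quantiles for fuzzy data:\\ a dimension-free volume inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth functions provide quantiles for data that have no natural order. When the data are fuzzy sets or convex sets, a quantile should also retain their imprecision, yet in dimension $p\ge2$ a median can lose almost all of it. We determine how much is retained at each level of Tukey depth. If an $\alpha$-level of a fuzzy random variable always has volume at least $1$, then the same level of the greatest fuzzy set of depth at least $\beta<1/(2p)$ has volume at least $1-2p\beta$. Quantitative Helly theorems give only $(cp)^{-p/2}$. No positive bound holds above the depth $1/(2p)$, and a refined form of the inequality is optimal up to an absolute constant. The proof rests on a sharp inequality for the cone volumes of a polytope about its centroid. As a consequence, Tverberg's theorem for volume holds with an arbitrarily small loss for a number of sets polynomial in the dimension.
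\end{abstract}

\section{Introduction}

A depth function measures how central an element is with respect to a distribution. Its maximizers play the role of medians and its upper level sets that of quantile regions \cite{Tukey,ZuoSerfling}. For points of $\R^p$, the basic guarantee is Rado's centerpoint theorem \cite{Rado}: the region of Tukey depth $1/(p+1)$ is never empty. For fuzzy or set-valued observations this is not enough. Each observation has a size, which expresses its imprecision, and a nearly crisp summary of very imprecise data misrepresents them. The Aumann mean is safe in this respect, since by the Brunn--Minkowski inequality the mean of convex bodies of volume $1$ has volume at least $1$ \cite{Vitale}. However, it is not robust. This paper proves a counterpart of that inequality for depth quantiles.

Medians of fuzzy numbers were defined by Grzegorzewski \cite{Grz} and by Sinova et al.\ \cite{Sinova}. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an introduced a Tukey depth for fuzzy sets \cite{GNT22}, and in \cite{GNT23} they unified these notions through \emph{support medians}, the fuzzy sets whose support function is a median in every direction and at every level. On the line, support medians are exactly the Tukey medians, and Grzegorzewski's median is the greatest of them. They also show that support medians need not exist when $p\ge2$, and they propose the study of fuzzy quantiles through depth.

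We take as the quantile of order $\beta$ the greatest fuzzy set $Q_\beta$ of Tukey depth at least $\beta$. For $p=1$ and $\beta=1/2$ it is Grzegorzewski's median, whose levels have length at least $1$ whenever those of the data do. For $p\ge2$, even a support median can have arbitrarily small volume while all observations have volume $1$. Our main result implies that, for data of volume at least $1$ in any dimension,
\begin{equation}\label{headline}
\vol(Q_\beta)\ge 1-2p\beta\quad\text{for }\beta<\frac1{2p},\qquad\text{and}\qquad \vol(Q_{1/(4p)})\ge\frac34,
\end{equation}
level by level. Nothing is assumed about moments, symmetry or the shape of the data.

For crisp convex sets, $Q_\beta$ is the central region of Mart\'inez-Sandoval and Tamam \cite{MST}, and it belongs to the set-valued functionals studied by Fissler and Molchanov \cite{FM}. The volume bounds previously available for it come from the quantitative Helly theorem of B\'ar\'any, Katchalski and Pach \cite{BKP}. Applied to the halfspaces that define $Q_\beta$, that theorem gives a positive bound, depending on $p$, for $\beta\le1/(2p)$. Its constant was improved in \cite{Naszodi,Brazitikos} and recently brought to $(cp)^{-p/2}$ \cite{Beyond}, an order that cannot be improved \cite{Naszodi}. Volume $1-\eps$ can be reached through approximation by polytopes \cite{DLRS,RS}, at the cost of a depth, or a number of sets, that depends at least exponentially on $p$. The Tverberg theorem of Sarkar, Xue and Sober\'on \cite{SXS} and the selection theorems of Dillon \cite{Dillon} use polynomially many sets and guarantee volume $p^{-p}$ or less. Inequality \eqref{headline} shows that depth quantiles do not suffer the loss that is unavoidable in Helly's theorem, and we deduce that Tverberg partitions do not either.

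Section \ref{prelim} fixes the notation. Section \ref{def} defines support quantiles and shows how medians collapse. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{discussion} comments on what remains open.

\section{Preliminaries}\label{prelim}

We write $\Kc$ for the class of non-empty compact convex subsets of $\R^p$, $\Sp$ for the unit sphere, and $s_K(u)=\max_{x\in K}\langle u,x\rangle$ for the support function of $K\in\Kc$. Lebesgue measure is denoted by $\vol$ and $(p-1)$-dimensional Hausdorff measure by $\mathcal H^{p-1}$. Polytopes are bounded and have non-empty interior. Two classical results are used \cite{Schneider}. By Helly's theorem, a finite family of convex subsets of $\R^p$ with empty intersection has a subfamily of at most $p+1$ members with empty intersection. By John's theorem, every convex body has an affine image lying between the unit ball $B$ and $pB$.

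\subsection{Fuzzy random variables}

The levels of $A:\R^p\to[0,1]$ are $A_\alpha=\{A\ge\alpha\}$ for $\alpha\in(0,1]$, and $A_0$, the closure of $\{A>0\}$. The class $\Fc$ consists of those $A$ whose levels all lie in $\Kc$. It contains the indicator $\mathrm I_K$ of each $K\in\Kc$. Inclusion between fuzzy sets means inclusion of all their levels.

A family $(K_\alpha)_{0<\alpha\le1}$ in $\Kc$ with bounded union and $K_\alpha=\bigcap_{\gamma<\alpha}K_\gamma$ is the family of positive levels of a unique element of $\Fc$. The support function $s_A(u,\alpha)=s_{A_\alpha}(u)$ is non-increasing and left-continuous in $\alpha$, and right-continuous at $0$; see \cite{DK}. A fuzzy random variable is a mapping $\X:\Omega\to\Fc$ whose levels $\X_\alpha$ are random compact sets. Their class is denoted by $L^0[\Fc]$.

\subsection{Tukey depth and medians}

The Tukey depth \cite{GNT22} of $A\in\Fc$ is
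\[
D_{FT}(A;\X)=\inf_{u\in\Sp,\ \alpha\in[0,1]}\min\big\{\PP(s_\X(u,\alpha)\le s_A(u,\alpha)),\ \PP(s_\X(u,\alpha)\ge s_A(u,\alpha))\big\}.
\]
Its maximizers are the Tukey medians. Following \cite{GNT23}, $A$ is a support median if $s_A(u,\alpha)$ is a median of $s_\X(u,\alpha)$ for all $(u,\alpha)$. The smallest and largest medians of a real random variable are denoted by $\underline{\med}$ and $\overline{\med}$. For $p=1$, Grzegorzewski's median has levels $[\underline{\med}(\inf\X_\alpha),\overline{\med}(\sup\X_\alpha)]$.

\subsection{Log-concave measures}

Throughout, $\mu$ is a measure on $\R^p$ with density $f=e^{-V}$, where $V:\R^p\to\R$ is convex. The main case is $\mu=\vol$, and non-degenerate Gaussian measures are also covered. Such a $\mu$ is finite on $\Kc$ and continuous for the Hausdorff metric, so the measure of a random compact convex set is a random variable. By Pr\'ekopa's theorem \cite{Prekopa}, for $C\in\Kc$ and $u\in\Sp$ the function
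\[
t\mapsto\int_{C\cap\{\langle u,x\rangle=t\}}f\,d\mathcal H^{p-1}
\]
is log-concave.

\section{Definition of support quantiles}\label{def}

For a real random variable $Y$ and $\beta\in(0,1)$, let $q_\beta(Y)=\max\{t:\PP(Y\ge t)\ge\beta\}$. Thus
\begin{equation}\label{quantile}
t\le q_\beta(Y)\iff \PP(Y\ge t)\ge\beta .
\end{equation}
The function $q_\beta(s_\X(u,\alpha))$ need not be a support function, so we take the largest support function below it.

\begin{definition}
Let $\X\in L^0[\Fc]$ and $0<\beta\le1/(p+1)$. For $\alpha\in[0,1]$, set
\[
K_{\beta,\alpha}=\{x\in\R^p:\langle u,x\rangle\le q_\beta(s_\X(u,\alpha))\text{ for all }u\in\Sp\}.
\]
The \emph{support quantile} $Q_\beta(\X)$ is the fuzzy set whose $\alpha$-level is $K_{\beta,\alpha}$ for each $\alpha\in(0,1]$.
\end{definition}

The Helly argument behind Rado's theorem shows that this definition makes sense and relates it to depth.

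\begin{proposition}\label{greatest}
Let $\X\in L^0[\Fc]$ and $0<\beta\le 1/(p+1)$. Then $Q_\beta(\X)$ is a well-defined element of $\Fc$ and $D_{FT}(Q_\beta(\X);\X)\ge\beta$. Every $A\in\Fc$ with $D_{FT}(A;\X)\ge\beta$ is contained in $Q_\beta(\X)$.
\end{proposition}

By \eqref{quantile}, a point lies in $K_{\beta,\alpha}$ exactly when every closed halfspace containing it meets $\X_\alpha$ with probability at least $\beta$. Hence $Q_\beta$ is affine equivariant, and for a random vector it is the usual Tukey region. It also resists contamination: if $\mathcal Y=\X$ outside an event of probability $\eta<\beta$, then $Q_\beta(\mathcal Y)\subseteq Q_{\beta-\eta}(\X)$.

The next example shows that deep fuzzy sets can be far smaller than the data.

\begin{example}\label{collapse}
Let $p\ge2$, $0<\eta<1$, $A=[0,\eta]^p$ and $T=\eta^{1-p}-\eta$. Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$ and let $\X=\mathrm I_{A+[0,T\xi]}$. Every value of $\X$ is a box of volume $1$, and
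\[
s_\X(u,\alpha)=s_A(u)+T\max\{\langle u,\xi\rangle,0\}.
\]
The smallest value of this variable is $s_A(u)$, and it has probability at least $1/2$. So $\mathrm I_A$ is a support median.

For $u=\pm e_i$ that value has probability $1-1/(2p)$. The support function of a fuzzy set of depth greater than $1/(2p)$ is therefore at least $s_A$ everywhere and equal to $s_A$ at each $\pm e_i$, which forces the set to be $\mathrm I_A$. Thus $\mathrm I_A$ is the only support median and the only Tukey median, and $Q_\beta(\X)=\mathrm I_A$ for $1/(2p)<\beta\le1/(p+1)$. Its volume $\eta^p$ is arbitrarily small.
\end{example}

\section{Main results}\label{main}

The results are expressed through the function
\[
\psi(\eps)=\eps(1+\eps)\log\Big(1+\frac1\eps\Big)-\eps,\qquad\eps>0.
\]
It has the representations
\begin{equation}\label{psi}
\psi(\eps)=\int_0^1\eps\log\Big(1+\frac s\eps\Big)ds=\int_0^1\frac{\eps(1-s)}{\eps+s}\,ds .
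\end{equation}
So $\psi$ increases from $0$ to $\psi(\infty):=1/2$, and $\psi(\eps)\sim\eps\log(1/\eps)$ as $\eps\to0$. Jensen's inequality for the density $2(1-s)$, whose mean is $1/3$, gives
\begin{equation}\label{psilower}
\psi(\eps)\ge\frac{3\eps}{2(1+3\eps)}\ge\frac{\eps}{2(1+\eps)}.
\end{equation}

Our main theorem says that an observation is seldom much larger than the support quantile, even after it is joined to the quantile by taking the convex hull.

\begin{theorem}\label{volume}
Let $\X\in L^0[\Fc]$, $0<\beta\le1/(p+1)$, $\alpha\in(0,1]$ and $K=(Q_\beta(\X))_\alpha$. Then, for every $t>\mu(K)$,
\[
\PP\Big(\mu\big(\conv(K\cup\X_\alpha)\big)\ge t\Big)\le\frac{p\beta}{\psi\big(t/\mu(K)-1\big)},
\]
where the denominator is $1/2$ if $\mu(K)=0$.
\end{theorem}

\begin{corollary}\label{retained}
In the setting of Theorem \ref{volume}, suppose that $\PP(\mu(\X_\alpha)\ge v)\ge\gamma$ for some $v,\gamma>0$. Then
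\[
\mu(K)\ge\Big(1-\frac{2p\beta}\gamma\Big)v,\qquad\text{and}\qquad\mu(K)\ge\frac34\,v\quad\text{if }\beta\le\frac\gamma{4p}.
\]
In particular, for every $\X\in L^0[\Fc]$, the fuzzy set $A=Q_{1/(8p)}(\X)$ satisfies
\[
D_{FT}(A;\X)\ge\frac1{8p}\qquad\text{and}\qquad\mu(A_\alpha)\ge\frac34\,\overline{\med}\big(\mu(\X_\alpha)\big)
\]
for all $\alpha\in(0,1]$ and all $\mu$ simultaneously.
\end{corollary}

The case $\gamma=v=1$ is \eqref{headline}. By Example \ref{collapse}, the constant $2$ in $1-2p\beta$ cannot be lowered in any dimension $p\ge2$.

For small $\eps$, Theorem \ref{volume} shows that a depth of order $\eps\log(1/\eps)/p$ costs at most a factor $1+\eps$ in volume. That order is exact.

\begin{theorem}\label{sharp}
There are absolute constants $C,\eps_0>0$ with the following property. For $0<\eps\le\eps_0$ and $p\ge C\log(1/\eps)$, there is $\X\in L^0[\Fc]$ such that
\[
\vol(\X_\alpha(\omega))\ge(1+\eps)\vol\big((Q_\beta(\X))_\alpha\big)>0
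\]
for all $\omega$, all $\alpha$ and all $\beta$ with $C\eps\log(1/\eps)/p\le\beta\le1/(p+1)$.
\end{theorem}

Theorem \ref{volume} follows from a deterministic inequality. It assigns weights of total at most $p$ to the facets of a polytope, so that any convex enlargement of the polytope must cross facets of substantial total weight.

\begin{theorem}\label{cone}
Let $P\subset\R^p$ be a polytope with facets $F_1,\dots,F_N$ and corresponding closed halfspaces $H_1,\dots,H_N\supseteq P$. Let $h_i$ be the distance from the centroid $\mu(P)^{-1}\int_Px\,d\mu$ to the hyperplane of $F_i$, and set
\[
w_i=\frac{h_i}{\mu(P)}\int_{F_i}f\,d\mathcal H^{p-1}.
\]
Then $\sum_{i=1}^Nw_i\le p$. If $L\in\Kc$ contains $P$ and $\mu(L)=(1+\eps)\mu(P)$ with $\eps>0$, then
\begin{equation}\label{coneineq}
\sum_{i:\,L\not\subseteq H_i}w_i\ge\psi(\eps).
\end{equation}
\end{theorem}

For $\mu=\vol$, the number $w_i/p$ is the fraction of $P$ occupied by the cone joining the centroid to $F_i$. Taking $L=P+[0,Ru]$ and letting $R\to\infty$ recovers, for polytopes, a theorem of B\"or\"oczky and Henk \cite[Proposition 4.1]{BH}: every open hemisphere of normals carries at least a fraction $1/(2p)$ of the cone volume.

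When $P$ is centrally symmetric, the version of \eqref{coneineq} for volume with $\frac\eps2\log(1+1/\eps)$ on the right follows by differentiating the dilation inequality of Lov\'asz and Simonovits \cite{LS}. The extension of that inequality to non-symmetric sets (see \cite{Fradelizi}) involves the width of $P$ in place of $h_i$, and the width can be as large as $(p+1)h_i$. Theorem \ref{cone} avoids this loss, which matters here because quantiles have no symmetry in general. Moreover, $\psi$ is the best function independent of the dimension.

\begin{example}
Let $\mu=\vol$, $L=\{x\in[0,\infty)^p:\sum_jx_j\le p\}$ and $P=L\cap\{x_1\le T\}$, with $T>0$ fixed. Under the uniform distribution on $L$, the first coordinate has density $(1-t/p)^{p-1}$ on $[0,p]$, which tends to $e^{-t}$. As $p\to\infty$, the ratio $\vol(L)/\vol(P)-1$ tends to $\eps=1/(e^T-1)$. The weight of the only facet crossed by $L$ tends to
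\[
\frac{e^{-T}}{1-e^{-T}}\Big(\frac T{1-e^{-T}}-1\Big)=\psi(\eps).
\]
\end{example}

Our last result concerns finite samples of convex sets, such as a fixed level of a fuzzy dataset. In \cite[Theorem 1.0.1]{SXS}, about $rp^2/2$ sets of volume $1$ are split into $r$ groups whose convex hulls share volume $p^{-p}$. A logarithmic factor more suffices for the hulls to share any fixed volume below $1$.

\begin{theorem}\label{tverberg}
Let $r\ge2$ and $0<\eps<1$. Let $\Gamma_1,\dots,\Gamma_N\in\Kc$ have volume at least $1$, where
\[
N\ge100\,r\,\frac{p^2}\eps\log\frac{2p}\eps .
\]
Then there is a partition $J_1,\dots,J_r$ of $\{1,\dots,N\}$ such that
\[
\vol\Big(\bigcap_{j=1}^r\conv\bigcup_{i\in J_j}\Gamma_i\Big)\ge1-\eps .
\]
\end{theorem}

\section{Proofs}\label{proofs}

Given $\X$, $\beta$ and $\alpha$, call a closed halfspace $H$ \emph{heavy} if $\PP(\X_\alpha\not\subseteq H)<\beta$.

\begin{lemma}\label{approx}
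Let $0<\beta\le1/(p+1)$ and $\alpha\in[0,1]$. Then $K_{\beta,\alpha}$ is the intersection of a decreasing sequence of polytopes $P_m$, each of them a finite intersection of heavy halfspaces. In particular, $K_{\beta,\alpha}\in\Kc$.
\end{lemma}

\begin{proof}
By the Lindel\"of property, a sequence of directions $(u_j)$ suffices in the definition of $K_{\beta,\alpha}$. We may assume that it begins with $\pm e_1,\dots,\pm e_p$. For $m\ge2p$, set
\[
P_m=\bigcap_{j\le m}\{x:\langle u_j,x\rangle\le q_\beta(s_\X(u_j,\alpha))+1/m\}.
\]
These compact sets decrease to $K_{\beta,\alpha}$, and the halfspaces are heavy by \eqref{quantile}. Any $p+1$ heavy halfspaces all contain $\X_\alpha$ with probability greater than $1-(p+1)\beta\ge0$, so they intersect. By Helly's theorem every $P_m$ is non-empty. Its interior contains $P_{m+1}$, so it is non-empty too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{greatest}]
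The sets $K_{\beta,\alpha}$ decrease in $\alpha$ and lie in the compact set $K_{\beta,0}$. As $\gamma\uparrow\alpha$, the events $\{s_\X(u,\gamma)\ge\langle u,x\rangle\}$ decrease to $\{s_\X(u,\alpha)\ge\langle u,x\rangle\}$. By \eqref{quantile}, $K_{\beta,\alpha}=\bigcap_{\gamma<\alpha}K_{\beta,\gamma}$. Hence $Q=Q_\beta(\X)$ belongs to $\Fc$.

Since $Q_\alpha\subseteq K_{\beta,\alpha}$ for all $\alpha\in[0,1]$, we have $\PP(s_\X(u,\alpha)\ge s_Q(u,\alpha))\ge\beta$. For the other side, fix $u$, $\alpha>0$ and $t>s_Q(u,\alpha)$. By compactness, some $P_m$ misses the halfspace $\{\langle u,x\rangle\ge t\}$. By Helly's theorem, so does an intersection of at most $p$ heavy halfspaces. Therefore $\PP(s_\X(u,\alpha)\ge t)\le p\beta$, and letting $t$ decrease gives
\[
\PP(s_\X(u,\alpha)>s_Q(u,\alpha))\le p\beta\le1-\beta .
\]
This extends to $\alpha=0$, because $s_Q(u,0)\ge s_Q(u,\alpha)$ and
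\[
\PP(s_\X(u,0)>s_Q(u,0))=\lim_{\alpha\downarrow0}\PP(s_\X(u,\alpha)>s_Q(u,0)).
\]
So $D_{FT}(Q;\X)\ge\beta$. Finally, if $D_{FT}(A;\X)\ge\beta$, then $s_A(u,\alpha)\le q_\beta(s_\X(u,\alpha))$ for all $(u,\alpha)$ by \eqref{quantile}, whence $A\subseteq Q$.
\end{proof}

The proof of Theorem \ref{cone} needs two lemmas. The first is a one-dimensional form of the inequality.

\begin{lemma}\label{line}
Let $\rho:\R\to[0,\infty)$ be log-concave, with $\int_{-\infty}^0\rho=v$ and $\int_0^\infty\rho=\eps v$ for some $v,\eps\in(0,\infty)$. Then
\[
\rho(0)\int_{-\infty}^0|t|\rho(t)\,dt\ge\psi(\eps)v^2 .
\]
\end{lemma}

\begin{proof}
The origin is interior to the interval $\{\rho>0\}$. Replacing $\rho(t)$ by $a\rho(bt)$, with $a,b>0$, preserves $\eps$ and multiplies both sides by $a^2/b^2$. So we may assume $\rho(0)=v=1$.

By log-concavity there is $k\in\R$ with $\rho(t)\le e^{-kt}$ for all $t$. If $k>0$, integration over $(0,\infty)$ gives $\eps\le1/k$. Thus $k\le1/\eps$ in every case. The probability distribution function $G(t)=\int_0^t\rho(-s)\,ds$, $t\ge0$, therefore satisfies $G(t)\le\eps(e^{t/\eps}-1)$. Its quantile function is then at least $\eps\log(1+s/\eps)$ at each $s\in(0,1)$. By \eqref{psi}, its mean is at least $\psi(\eps)$.
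\end{proof}

The second lemma divides $L$ into convex cells, each cut by $P$ in the same proportion, as in the localization method of \cite{LS}. The additional feature we need is that the cells are the regions of linearity of a single convex function. The variational proof is modelled on the construction of power diagrams with prescribed masses in \cite{AHA}.

In the setting of Theorem \ref{cone}, translate $P$, $L$ and $\mu$ so that the centroid is the origin. Write $H_i=\{\ell_i\le0\}$, where $\ell_i(x)=\langle u_i,x\rangle-h_i$ and the $u_i$ are distinct unit vectors. Let $I=\{i:L\not\subseteq H_i\}$. This set is non-empty, and
\begin{equation}\label{PinL}
P=\{x\in L:\ell_i(x)\le0\text{ for all }i\in I\}.
\end{equation}

\begin{lemma}\label{cells}
There are numbers $\lambda_i>0$, $i\in I$, such that the convex sets
\[
C_i=\{x\in L:\lambda_i\ell_i(x)\ge\lambda_j\ell_j(x)\text{ for all }j\in I\}
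\]
satisfy $\mu(C_i\setminus P)=\eps\,\mu(C_i\cap P)>0$ for every $i\in I$.
\end{lemma}

\begin{proof}
For $\tau\in\R^I$, let $g_\tau=\max_{i\in I}e^{\tau_i}\ell_i$. By \eqref{PinL}, $g_\tau>0$ on $L\setminus P$, while $g_\tau<0$ in the interior of $P$. Define
\[
\Phi(\tau)=\int_{L\setminus P}\log g_\tau\,d\mu-\eps\int_P\log(-g_\tau)\,d\mu .
\]
The function $R=\sum_{i\in I}\big|\log|\ell_i|\big|$ is $\mu$-integrable on $L$, so $\Phi$ is finite. For almost every $x\in L$, the mapping $\tau\mapsto\log|g_\tau(x)|$ is a maximum or a minimum of some of the functions $\tau_i+\log|\ell_i(x)|$. It is therefore $1$-Lipschitz for the supremum norm, and $\Phi$ is continuous.

We show that $\Phi$ attains its minimum. Since $\mu(L\setminus P)=\eps\mu(P)$, adding the same constant to all coordinates does not change $\Phi$. So it suffices to consider $\tau$ with $\min_i\tau_i=\tau_j=0$. Let $\tau_k=\max_i\tau_i$. Almost everywhere,
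\[
\log(-g_\tau)\le\log(-\ell_j)\le R\ \text{ on }P,\qquad \log g_\tau\ge\tau_k\mathrm I_{\{\ell_k>0\}}-R\ \text{ on }L\setminus P .
\]
Consequently
\[
\Phi(\tau)\ge\Big(\max_i\tau_i\Big)\min_{i\in I}\mu(L\cap\{\ell_i>0\})-(1+\eps)\int_LR\,d\mu .
\]
The minimum over $I$ is positive, because $L$ is a convex body that meets each open halfspace $\{\ell_i>0\}$. Thus $\Phi(\tau)\to\infty$ as $\max_i\tau_i\to\infty$, and $\Phi$ has a global minimizer $\tau^*$ on $\R^I$.

Set $\lambda_i=e^{\tau_i^*}$. The affine functions $\lambda_i\ell_i$ have distinct gradients, so almost every $x\in L$ belongs to exactly one cell. Hence, for almost every $x$, the partial derivative of $\log|g_\tau(x)|$ with respect to $\tau_i$ at $\tau^*$ exists and equals $\mathrm I_{C_i}(x)$. By dominated convergence,
\[
0=\frac{\partial\Phi}{\partial\tau_i}(\tau^*)=\mu(C_i\setminus P)-\eps\,\mu(C_i\cap P).
\]
At a relative interior point of $F_i$ we have $\ell_i=0$ and $\ell_j<0$ for $j\ne i$. So $C_i$ contains a neighbourhood of that point in $P$, and $\mu(C_i\cap P)>0$.
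\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
We keep the notation above. Let $y$ be a subgradient of $V$ at the origin. By convexity, $\langle x,\nabla V(x)\rangle\ge\langle x,y\rangle$ almost everywhere. Since $f$ is locally Lipschitz and $\int_Px\,d\mu=0$, the divergence theorem gives
\[
\mu(P)\sum_{i=1}^Nw_i=\int_P\operatorname{div}(xf(x))\,dx=p\mu(P)-\int_P\langle x,\nabla V(x)\rangle\,d\mu\le p\mu(P).
\]

To prove \eqref{coneineq}, take $\lambda_i$ and $C_i$ from Lemma \ref{cells} and let $g=\max_{i\in I}\lambda_i\ell_i$. On $C_i$ we have $g=\lambda_i\ell_i$. So the image under $g$ of the restriction of $\mu$ to $C_i$ has density
\[
\rho_i(t)=\frac1{\lambda_i}\int_{C_i\cap\{\lambda_i\ell_i=t\}}f\,d\mathcal H^{p-1},
\]
which is log-concave by Pr\'ekopa's theorem. By \eqref{PinL}, $C_i\cap\{\ell_i\le0\}=C_i\cap P$ and $C_i\cap\{\ell_i=0\}=F_i$. In particular,
\begin{equation}\label{weights}
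\mu(P)\,w_i=\lambda_ih_i\,\rho_i(0).
\end{equation}

Set $v_i=\mu(C_i\cap P)$ and $M_i=\int_{C_i\cap P}(-g)\,d\mu=\int_{-\infty}^0|t|\rho_i(t)\,dt$. The cells cover $L$ and overlap in null sets, so $\sum_{i\in I}v_i=\mu(P)$. By Lemmas \ref{line} and \ref{cells},
\begin{equation}\label{eachcell}
\rho_i(0)M_i\ge\psi(\eps)v_i^2 .
\end{equation}
Because the centroid is the origin and $\lambda_i\ell_i\le g$, every $i\in I$ satisfies
\begin{equation}\label{centroid}
\lambda_ih_i=\frac1{\mu(P)}\int_P(-\lambda_i\ell_i)\,d\mu\ge\frac1{\mu(P)}\int_P(-g)\,d\mu=\frac1{\mu(P)}\sum_{j\in I}M_j .
\end{equation}
Using \eqref{weights} and \eqref{centroid}, then the Cauchy--Schwarz inequality, and finally \eqref{eachcell},
\[
\mu(P)^2\sum_{i\in I}w_i\ge\Big(\sum_{i\in I}M_i\Big)\Big(\sum_{i\in I}\rho_i(0)\Big)\ge\Big(\sum_{i\in I}\sqrt{M_i\rho_i(0)}\Big)^2\ge\psi(\eps)\,\mu(P)^2 .\qedhere
\]
\end{proof}

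\begin{proof}[Proof of Theorem \ref{volume}]
Let $E$ be the event $\{\mu(\conv(K\cup\X_\alpha))\ge t\}$ and let $P_m$ be the polytopes of Lemma \ref{approx}. Since $\mu(P_m)$ decreases to $\mu(K)$, we have $\mu(P_m)<t$ for large $m$. Fix such an $m$, and let $H_i$ and $w_i$ be the facet halfspaces and weights of $P_m$. They are not random. Each $H_i$ is one of the halfspaces defining $P_m$, so it is heavy.

On $E$, the body $L=\conv(P_m\cup\X_\alpha)$ has $\mu(L)\ge t$. Moreover, $L\not\subseteq H_i$ if and only if $\X_\alpha\not\subseteq H_i$. As $\psi$ is increasing, Theorem \ref{cone} yields
\[
\psi\Big(\frac t{\mu(P_m)}-1\Big)\mathrm I_E\le\sum_iw_i\,\mathrm I_{\{\X_\alpha\not\subseteq H_i\}} .
\]
The expectation of the right-hand side is at most $\beta\sum_iw_i\le p\beta$. Taking expectations and letting $m\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{retained}]
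We may assume $\mu(K)<v$. With $\eps=v/\mu(K)-1\in(0,\infty]$, Theorem \ref{volume} gives $\gamma\psi(\eps)\le p\beta$. By \eqref{psilower}, $\psi(\eps)\ge(1-\mu(K)/v)/2$, which proves the first bound. If $\mu(K)<3v/4$, then $\eps>1/3$ and \eqref{psilower} gives $\psi(\eps)>1/4$, so $\beta>\gamma/(4p)$. This proves the second bound.

For the last assertion, use Proposition \ref{greatest} and take $\gamma=1/2$ and $v=\overline{\med}(\mu(\X_\alpha))$. The case $v=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We first work in a dimension $d$ of order $\log(1/\eps)$ and then take products.

Let $\sigma_d$ be the normalized measure of $\{u\in\mathbb S^{d-1}:u_1>1/2\}$. The coordinate $u_1$ has density proportional to $(1-s^2)^{(d-3)/2}$. Hence, for $d\ge2$, $\sigma_d$ lies between two constant multiples of $d^{-1/2}(3/4)^{d/2}$. For the same reason, the cap $\{x\in B:x_1>1/2\}$ of the unit ball $B\subset\R^d$ has volume $\sigma_{d+2}\vol(B)$. Let $d$ be the largest integer with $\sigma_{d+2}\ge2\eps$. If $\eps_0$ is small enough, there is an absolute constant $C_1$ such that
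\[
2\le d\le C_1\log(1/\eps),\qquad\sigma_d\le C_1\eps\le1/8 .
\]

Take $M=\lfloor1/(4\sigma_d)\rfloor$ independent uniform directions $u_i\in\mathbb S^{d-1}$ and the caps $Z_i=\{x\in B:\langle u_i,x\rangle>1/2\}$. A fixed point of $B$ lies in $Z_j$ with probability at most $\sigma_d$. So the expected fraction of $Z_i$ covered by the other caps is at most $1/4$. By Markov's inequality, that fraction is at most $1/2$ with probability at least $1/2$. Thus some realization has $n\ge M/2\ge1/(16C_1\eps)$ caps with this property. Keep only those, relabel them $Z_1,\dots,Z_n$, and define the convex bodies
\[
W=B\setminus\bigcup_{j\le n}Z_j,\qquad W_i=B\setminus\bigcup_{j\le n,\ j\ne i}Z_j .
\]
They contain $B/2$, and
\[
\vol(W_i)\ge\vol(W)+\tfrac12\sigma_{d+2}\vol(B)\ge(1+\eps)\vol(W).
\]

Now let $p\ge d$, $k=\lfloor p/d\rfloor\ge p/(2d)$ and $A=W^k\times[0,1]^{p-kd}$. Let $\Gamma$ be uniformly distributed on the $kn$ bodies obtained from $A$ by replacing one factor $W$ by some $W_i$, and let $\X=\mathrm I_\Gamma$. Every value of $\Gamma$ contains $A$ and has volume at least $(1+\eps)\vol(A)$.

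The body $A$ is the intersection of $B^k\times[0,1]^{p-kd}$, which contains all values of $\Gamma$, with $kn$ halfspaces, each of which contains all values but one. By \eqref{quantile}, $Q_\beta(\X)=\mathrm I_A$ whenever $1/(kn)<\beta\le1/(p+1)$. Since $1/(kn)\le32C_1^2\eps\log(1/\eps)/p$, the result follows.
\end{proof}

For Theorem \ref{tverberg} we choose the partition at random, an approach to Tverberg's theorem used in \cite{Soberon}. The following lemma is an instance of the counting argument of Clarkson and Shor \cite{CS}.

\begin{lemma}\label{sampling}
Suppose that every closed halfspace containing $x$ meets at least $\beta N$ of the sets $\Gamma_1,\dots,\Gamma_N\in\Kc$. Let $J$ contain each index independently with probability $\theta$. Then
\[
\PP\Big(x\notin\conv\bigcup_{i\in J}\Gamma_i\Big)\le(1+\theta N)^pe^{-\beta\theta N}.
\]
\end{lemma}

\begin{proof}
Assume $x=0$. For a set of indices $G$, consider the closed convex set
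\[
D_G=\{u\in\R^p:\langle u,y\rangle\ge1\text{ for all }y\in\Gamma_i,\ i\in G\}.
\]
If $D_G\ne\emptyset$, let $u_G$ be its unique point of least norm, and let $U_G$ be the set of indices $i$ such that $\Gamma_i$ meets $\{y:\langle u_G,y\rangle\le0\}$. Then $U_G\cap G=\emptyset$ and $|U_G|\ge\beta N$. This includes the case $G=\emptyset$, where $u_G=0$.

Suppose that $0\notin\conv\bigcup_{i\in J}\Gamma_i$. By separation, $D_J\neq\emptyset$. We claim that $u_J=u_G$ for some $G\subseteq J$ with $|G|\le p$. This is clear if $J=\emptyset$. Otherwise, the sets $D_{\{i\}}$, $i\in J$, have a common point, but none in the open ball of radius $\|u_J\|$ about the origin. By Helly's theorem, some $D_G$ with $G\subseteq J$ and $|G|\le p$ misses that ball. As $u_J\in D_G$, the claim follows.

For this $G$ we have $G\subseteq J$ and $U_G\cap J=U_J\cap J=\emptyset$. For a fixed $G$, these two conditions hold with probability at most $\theta^{|G|}(1-\theta)^{\beta N}$. It remains to sum over $G$ and use $\sum_{j\le p}\binom Nj\theta^j\le(1+\theta N)^p$.
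\end{proof}

\begin{proof}[Proof of Theorem \ref{tverberg}]
Let $\X=\mathrm I_{\Gamma_\iota}$ with $\iota$ uniform on $\{1,\dots,N\}$. Set $\beta=\eps/(4p)$ and $K=K_{\beta,1}$. By Corollary \ref{retained}, $\vol(K)\ge1-\eps/2$. Every point of $K$ satisfies the hypothesis of Lemma \ref{sampling}.

Choose affine coordinates in which $B\subseteq K\subseteq pB$. In those coordinates, let $S$ be a maximal $\eta$-separated subset of $K$, where $\eta=\eps/(2p)$. Comparing volumes of balls gives $|S|\le(1+2p/\eta)^p\le(5p^2/\eps)^p$. Also $s_{\conv S}\ge s_K-\eta\ge(1-\eta)s_K$. Since ratios of volumes do not depend on the coordinates,
\[
\vol(\conv S)\ge(1-\eta)^p\vol(K)\ge(1-\eps/2)^2\ge1-\eps .
\]

Assign each index, independently and uniformly, to one of $2r$ groups. Call a group good if the convex hull of its sets contains $S$. Write $N/(2r)=4p^2y/\eps$, so that $y\ge12\log(2p/\eps)\ge1$. By Lemma \ref{sampling} and the inequality $ye^{-y}\le e^{-y/2}$, a given group fails to be good with probability at most
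\[
\Big(\frac{5p^2}\eps\Big(1+\frac{4p^2y}\eps\Big)e^{-y}\Big)^p\le\Big(\frac{25p^4}{\eps^2}\,e^{-y/2}\Big)^p\le\Big(\frac{25}{64}\Big)^p<\frac12 .
\]
Hence some assignment has at least $r$ good groups. Keep $r$ of them and add the remaining indices to the first. The convex hulls of the resulting $r$ parts all contain $\conv S$.
\end{proof}

\section{Discussion}\label{discussion}

On the line, Grzegorzewski's median is a deepest fuzzy set and also retains the imprecision of the data. In higher dimension these two properties are incompatible, by Example \ref{collapse}. The depth at which imprecision can be lost is $1/(2p)$, which is the median level when $p=1$. At any fixed fraction of that depth, the support quantile retains a share of the volume that does not depend on $p$. This supports the use of $Q_{1/(4p)}$ as a summary of multivariate fuzzy data. It exists for every distribution, is affine equivariant, and stays bounded under any contamination of size less than $1/(4p)$. Each of its positive levels has at least three quarters of the smallest volume that the data take at that level.

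Two questions remain open. The first concerns the single value $\beta=1/(2p)$, where our bound vanishes and the quantitative Helly theorem still gives $(cp)^{-p/2}$. We do not know whether a bound independent of $p$ holds there.

The second is the number of sets in Theorem \ref{tverberg}. Take $r-1$ copies of each of the $kn$ bodies in the proof of Theorem \ref{sharp}. In any partition into $r$ non-empty parts, each of the $kn$ halfspaces contains all the sets of some part, so the convex hulls intersect exactly in $A$. Thus, for small $\eps$ and $p\ge C\log(1/\eps)$, a number of sets of order $rp/(\eps\log(1/\eps))$ is necessary. The dependence on $r$ and $\eps$ in Theorem \ref{tverberg} is therefore optimal up to logarithmic factors, but a factor $p$ separates the two bounds.

\end{document}
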